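# Accelerated Generalized Proximal Methods for Pose Graph Optimization without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Murphey proved that their accelerated generalized proximal methods for pose graph optimization (PGO) converge to first-order critical points if a restart test is evaluated after every step. They left open whether the test can be evaluated less often, or dropped. In this paper, we show that it can be dropped once the proximal weight $\alpha$ exceeds an explicit threshold. The squared Riemannian gradients are then summable for every sequence of momentum coefficients in $[0,1]$, including Nesterov's. With constant momentum and a final averaging, the same iteration attains the accelerated rate $O(N^{-4/7})$. We also show that a lower bound on $\alpha$ is necessary: on a 2D pose graph with small $\alpha>0$, the accelerated method passes every periodic restart test, yet its gradient stays away from zero.

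## 1 Introduction

Pose graph optimization (PGO) recovers positions and orientations from noisy relative measurements on the edges of a graph. It is a non-convex least-squares problem that underlies robotic mapping and sensor network localization [2].

Fan and Murphey [1] solve PGO by minimizing an upper bound that splits into one closed-form problem per pose. Adding Nesterov's momentum [7] gives their methods NAG-PGO and NAG-PGO\*, for which they have no convergence guarantee. Their methods AGPM-PGO and AGPM-PGO\* test the objective every $N_0$ steps and restart if the test fails. Their main result [1, Theorem 4] shows that the gradient tends to zero if $N_0=1$ and both the test parameter $\delta$ and the proximal weight $\alpha$ are positive. They observe convergence for $N_0>1$ in experiments, and remark that a guarantee without restarts seems difficult.

Later Nesterov-type methods for PGO keep the restarts, in either centralized or decentralized form [3, 4]. Other recent solvers change the iteration, using overlapping blocks [5] or continuous Riemannian dynamics [6]. For general non-convex problems, the convergence theorems for Nesterov's proximal iteration that we know monitor the objective [8], alter the step sizes [9], or keep the momentum bounded away from one [10, 11]. Nesterov's coefficients tend to one, so these theorems do not cover NAG-PGO.

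In this paper, we answer both questions left in [1].

- If $\alpha$ is at least an explicit $\alpha_0$, then all four methods converge to first-order critical points, for every $N_0\ge1$ and $\delta\ge0$. In fact, arbitrary momentum coefficients in $[0,1]$ are allowed (Theorem 3).
- With constant momentum, an averaged iterate has gradient $O(N^{-4/7})$, compared with the usual $O(N^{-1/2})$ of majorization minimization. No objective value is computed (Theorem 4).
- The hypothesis $N_0=1$ cannot simply be deleted from [1, Theorem 4]. For small $\alpha>0$, both AGPM-PGO\* and NAG-PGO\* can fail (Theorem 5).

To our knowledge, Theorem 3 is the first global convergence guarantee for Nesterov's iteration on PGO without a safeguard. The reason for it is geometric. A rotation cannot move along a straight line, so projecting it back to $SO(d)$ loses energy of fourth order in the step length. We construct an energy whose discretization error is dominated by this loss. The cross term in the energy is borrowed from the theory of Hessian-driven damping [12]. Its correction term is an Euler–Maclaurin correction, in the spirit of modified energies in geometric integration [13].

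Sections 2 and 3 fix the notation and the problem, and Section 4 writes the methods of [1] as one iteration. Section 5 presents the energy inequality. Section 6 gives the convergence results, which are the main contribution, and Section 7 gives the counterexample. Section 8 concludes. The proofs are in Appendix A.

## 2 Notation

The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\operatorname{sym}(Z)=\frac12(Z+Z^\top)$. For a symmetric matrix $A$, possibly indefinite, we write $\langle X,Y\rangle_A=\operatorname{trace}(XAY^\top)$ and $\|X\|_A^2=\langle X,X\rangle_A$. The Euclidean and Riemannian gradients are $\nabla$ and $\operatorname{grad}$. As in [1], convergence to first-order critical points means that the Riemannian gradient tends to zero.

## 3 Problem Formulation

Consider a weakly connected directed graph on $n\ge2$ vertices, with measurements $(\widetilde R_{ij},\tilde t_{ij})\in SE(d)$ and weights $\kappa_{ij}\ge0$, $\tau_{ij}>0$. PGO minimizes

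$$F(X)=\frac12\|X\|_{\widetilde M}^2=\frac12\sum_{(i,j)}\Big(\kappa_{ij}\|R_i\widetilde R_{ij}-R_j\|^2+\tau_{ij}\|R_i\tilde t_{ij}+t_i-t_j\|^2\Big)$$

over $X=[t_1\cdots t_n\ R_1\cdots R_n]\in\mathbb R^{d\times n}\times SO(d)^n$. The upper bound of [1] uses the matrix $\widetilde\Omega\succeq\widetilde M$ defined by

$$\|X\|_{\widetilde\Omega}^2=2\sum_{(i,j)}\Big(\kappa_{ij}\big(\|R_i\|^2+\|R_j\|^2\big)+\tau_{ij}\big(\|R_i\tilde t_{ij}+t_i\|^2+\|t_j\|^2\big)\Big).$$

We put $L=\|\widetilde\Omega\|_2$ and $\widetilde\Gamma=\widetilde\Omega+\alpha I$. Since $\widetilde\Omega$ does not couple distinct poses, $L$ is a maximum of quantities computed at single vertices.

## 4 Generalized Proximal Methods with Momentum

The methods of [1] come in two versions, which we treat together.

- The *unstarred* methods update all variables. We set $\mathcal M=\mathbb R^{d\times n}\times SO(d)^n$, $M=\widetilde M$ and $\Gamma=\widetilde\Gamma$.
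- The *starred* methods use the optimal translations, which are linear in $R$. We set $\mathcal M=SO(d)^n$, $\|R\|_M^2=\min_t\|[t\ R]\|_{\widetilde M}^2$ and $\|R\|_\Gamma^2=\min_t\|[t\ R]\|_{\widetilde\Gamma}^2$.

Let $f(x)=\frac12\|x\|_M^2$ and $K=\Gamma-M$. In both versions, $f$ has the same value and Riemannian gradient norm as $F$ at the corresponding poses. Moreover,

$$0\preceq M\preceq LI,\qquad \alpha I\preceq K\preceq(\alpha+L)I.$$

We study the iteration

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}\in\arg\min_{x\in\mathcal M}\ f(x)+\tfrac12\|x-y_k\|_K^2,\tag{1}$$

where $\beta_k\in[0,1]$ and $x_k=x_0$ for $k<0$. The function minimized is the generalized proximal bound of [1] at $y_k$. By [1, Section 6], the new rotation of pose $i$ maximizes $\langle R,\theta_i\rangle$ over $SO(d)$, where

$$\theta_i=Y_i\big(\Gamma_i^\rho-\Gamma_i^\nu\Gamma_i^{\nu\top}/\Gamma_i^\tau\big)+\nabla_{t_i}f(y_k)\,\Gamma_i^{\nu\top}/\Gamma_i^\tau-\nabla_{R_i}f(y_k).\tag{2}$$

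Here $Y_i$ is the $i$-th rotation block of $y_k$, and $\Gamma_i^\tau,\Gamma_i^\nu,\Gamma_i^\rho$ are the translation, mixed and rotation blocks of $\widetilde\Gamma$ at pose $i$. The middle term is absent in the starred version.

### 4.1 The NAG-PGO and NAG-PGO\* Methods

Started from rest, these methods are (1) with

$$s_0\ge1,\qquad s_{k+1}=\tfrac12\Big(1+\sqrt{1+4s_k^2}\Big),\qquad \beta_k=(s_k-1)/s_{k+1}.$$

For the unstarred version, we follow the definition used in [1, Appendix B.4].

### 4.2 The AGPM-PGO and AGPM-PGO\* Methods

These methods start with $s_0=1$ and a reference value $\phi^{(0)}=F(X^{(0)})$. From the outer iterate $X^{(j)}$, they take $N_0$ Nesterov steps to a point $V$. They accept $X^{(j+1)}=V$ if

$$F(V)\le\phi^{(j)}-\delta\|V-X^{(j)}\|^2.\tag{3}$$

Otherwise they discard these steps, take $N_0$ steps with $\beta=0$, and reset $s$ to $1$. In either case, $\phi^{(j+1)}=(1-\eta)\phi^{(j)}+\eta F(X^{(j+1)})$ with $\eta\in(0,1]$. By induction, $\phi^{(j)}\ge F(X^{(j)})$.

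The retained steps form one sequence of the form (1), and $X^{(j)}$ corresponds to $x_{jN_0}$.

## 5 The Energy Inequality for PGO

In this section, we first state three properties of arbitrary sequences on $\mathcal M$ and then apply them to (1). We write

$$v_k=x_k-x_{k-1},\qquad a_k=v_{k+1}-v_k,\qquad g_k=\operatorname{grad}f(x_k).$$

A second subscript $i$ selects the $i$-th rotation block. We call $G$ a *gradient bound* for a set of points if, at each of them, the block of $\nabla f$ belonging to any one pose has spectral norm at most $G$. We put $\Lambda=L+G$.

**Theorem 1.** *Let $\{x_k\}\subset\mathcal M$ have gradient bound $G$. Then,*

*(a) $\|v_{k,i}^\top v_{k,i}\|\le2\|a_{k,i}\|$ and $\|v_{k+1,i}^\top v_{k+1,i}\|\le2\|a_{k,i}\|$;*

*(b) there are numbers $Q_k,\rho_k$ with $|Q_k|\le3\Lambda\|v_k\|^2$ and $|\rho_k|\le16\Lambda\|a_k\|^2$ such that*

$$f(x_{k+1})-f(x_k)=\tfrac12\langle g_k+g_{k+1},v_{k+1}\rangle+\tfrac1{12}\big(\langle g_{k+1}-g_{k-1},a_k\rangle-Q_{k+1}+Q_k-\rho_k\big);$$

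*(c) $\|g_{k+1}-g_k\|\le\Lambda\|v_{k+1}\|$, and $Z_k=g_{k+1}-3g_k+3g_{k-1}-g_{k-2}$ satisfies $\|Z_k\|\le8\Lambda(\|a_k\|+\|a_{k-1}\|)$.*

*Proof.* See Appendix A.1.

The error $\rho_k$ is controlled by the acceleration alone. This matters because the usual friction term $(1-\beta_k)\|v_k\|^2$ disappears as $\beta_k\to1$.

**Theorem 2.** *Let $x_0,\dots,x_N$ be generated by (1) and have gradient bound $G$. If $\alpha\ge200(L+G)$, then*

$$f(x_N)+\frac14\|v_N\|_K^2+\frac{\alpha}{30}\sum_{k=0}^{N-1}\Big(\|x_{k+1}-y_k\|^2+(1-\beta_k)\|v_k\|^2\Big)\le f(x_0).$$

*Proof.* See Appendix A.2.

## 6 Convergence without Restarts

A gradient bound can be given in advance. Define

$$G_0=\begin{cases}2\sqrt{Lf(x_0)}&\text{(unstarred)},\\[2pt] \min\big\{2\sqrt{Lf(x_0)},\ \max_i\sum_j\|[M]_{ji}\|_2\big\}&\text{(starred)},\end{cases}\qquad \alpha_0=200(L+G_0).$$

For the starred methods, one value of $\alpha$ therefore serves for all initial iterates. If in addition all $\tilde t_{ij}=0$, as in rotation averaging, then $\alpha_0\le400L$ on every graph.

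**Theorem 3.** *Let $\{x_k\}$ be generated by (1) with $\alpha\ge\alpha_0$ and arbitrary $\beta_k\in[0,1]$, which may depend on the iterates. Then,*

*(a) $f(x_k)\le f(x_0)$ for all $k$, and $f(x_k)$ tends to a limit $F^\infty$;*

*(b) $\|x_{k+1}-x_k\|\to0$;*

*(c) $\sum_{k\ge1}\|\operatorname{grad}f(x_k)\|^2\le31\alpha\,(f(x_0)-F^\infty)$.*

*In particular, $F(X^{(k)})$ converges, $\|X^{(k+1)}-X^{(k)}\|\to0$ and $\operatorname{grad}F(X^{(k)})\to0$ for both NAG methods started from rest, and for both AGPM methods with any $N_0\ge1$, $\delta\ge0$ and $\eta\in(0,1]$.*

*For the AGPM methods with $N_0=1$ and $\delta>0$, the squared gradients are summable for every $\alpha\ge0$.*

*Proof.* See Appendix A.3.

The last sentence is a small refinement of the argument in [1]. With it, Theorem 3 contains the gradient statements of [1, Theorem 4]. The main consequence for distributed PGO is that NAG-PGO converges using only exchanges of poses between neighbors.

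The friction term in Theorem 2 also yields an accelerated rate.

**Theorem 4.** *Let $\alpha\ge\alpha_0$, let $\Delta>0$ be an upper bound on $f(x_0)-\min f$, and let $N\ge\Delta/\alpha$ be an integer. Put $\ell=\lceil(\alpha N/\Delta)^{1/7}\rceil$, and run $N+\ell$ steps of (1) with $\beta_k=1-1/\ell$. Choose $j$ uniformly from $\{0,\dots,N-1\}$, and let $\hat x$ be a point of $\mathcal M$ nearest to the average of $x_{j+1},\dots,x_{j+\ell}$. Then, for an absolute constant $C$,*

$$\mathbb E\|\operatorname{grad}f(\hat x)\|\le C\alpha^{3/7}(\Delta/N)^{4/7}.$$

*Proof.* See Appendix A.4.

The exponent itself is not new. It is known for safeguarded methods on manifolds up to logarithms [14], for restarted Euclidean methods [15], and for the heavy-ball differential equation [16]. We take the averaging argument from [15, 16]. Under third-order smoothness, safeguarded Euclidean methods even reach $3/5$ up to logarithms [17]. What Theorem 4 adds is that the plain closed-form iteration of [1] accelerates.

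## 7 The Necessity of a Lower Bound on $\alpha$

**Theorem 5.** *There exist a PGO instance with $d=2$, an initial iterate, and parameters $\alpha>0$, $\delta>0$ and $N_0>1$ such that, for every $\eta\in(0,1]$,*

*(a) the starred AGPM method never restarts;*

*(b) its iterates satisfy $\liminf_j\|\operatorname{grad}F(X^{(j)})\|>0$.*

*Hence the gradient does not tend to zero for the starred NAG method either, when it is started from rest with $s_0=1$.*

*Proof.* See Appendix A.5.

Thus the factor $200$ in $\alpha_0$ cannot be replaced by an arbitrarily small number. Cycles are a known obstruction for momentum methods [18]. The work here is to realize a cycle with the particular matrices of PGO, to reach it from rest, and to pass the test (3) forever.

## 8 Conclusions

We have shown that the accelerated methods of [1] need no restarts when $\alpha\ge\alpha_0$, and that periodic restart tests do not guarantee convergence for every $\alpha>0$.

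The constant $200$ is not optimized, and the setting $\alpha=0$, $N_0=10$ used in the experiments of [1] is not covered. The counterexample concerns the starred methods and uses a symmetric initial iterate, so it does not exclude convergence from generic initial iterates. We have not proved that the iterates converge to a single point.

## A Proofs

Let $P_x$ be the linear map that fixes translation blocks and sends the $i$-th rotation block $B$ to $\frac12(B-R_iB^\top R_i)$. For $x\in\mathcal M$, this is the orthogonal projection onto the tangent space, and $\operatorname{grad}f(x)=P_x(xM)$. For $x,x'$ in the convex hull of $\mathcal M$,

$$\|P_xH\|\le\|H\|,\qquad\|(P_x-P_{x'})H\|\le\|x-x'\|\max_i\|H_i\|_2.\tag{4}$$

We also use Hölder's inequality for Schatten norms in the form

$$\max\{\|vBv\|,\|vv^\top B\|\}\le\|B\|_2\|v^\top v\|.\tag{5}$$

### A.1 Proof of Theorem 1

We replace the indices $k-1,k,k+1$ by a minus sign, no subscript, and a plus sign. In computations on one rotation block, we omit $i$.

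**Proof of (a).** Any two rotations satisfy

$$\operatorname{sym}\big(R^\top(R-R')\big)=\tfrac12(R-R')^\top(R-R').\tag{6}$$

Hence $\operatorname{sym}(R^\top a)=-\frac12(v^\top v+v_+^\top v_+)$. Both $v^\top v$ and $v_+^\top v_+$ are positive semidefinite, so each has norm at most that of their sum. This proves (a).

Substituting $a=v_+-v$ in the same identity also gives

$$\begin{aligned}\operatorname{sym}(R_+^\top a)&=-v_+^\top v_++2\operatorname{sym}(v_+^\top a)-\tfrac12a^\top a,\\ \operatorname{sym}(R_-^\top a)&=-v^\top v-2\operatorname{sym}(v^\top a)-\tfrac12a^\top a.\end{aligned}\tag{7}$$

**Proof of (b).** Let $B=\nabla_{R_i}f(x)$. Let $S$ be the block-diagonal matrix that is zero on translations and has rotation blocks $\operatorname{sym}(R^\top B)$. Then $g=x(M-S)$ and $\|S\|_2\le G$. Put

$$J=S-S_-,\qquad J_+=S_+-S,\qquad Q_k=\|v_k\|^2_{M-2S_k+S_{k-1}}.$$

The bound on $Q_k$ is immediate. Since $f$ is quadratic, (6) gives

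$$f(x_+)-f(x)=\tfrac12\langle(x+x_+)M,v_+\rangle=\tfrac12\langle g+g_+,v_+\rangle+\tfrac14\|v_+\|_{J_+}^2.\tag{8}$$

Next,

$$g_+-g_-=(v_++v)(M-S)-x_+J_+-x_-J.$$

Taking the inner product with $a$ and using (7), we obtain

$$\langle g_+-g_-,a\rangle=Q_+-Q+3\|v_+\|_{J_+}^2+\rho,\qquad \rho=\tfrac12\|a\|^2_{J-3J_+}-2\langle v,a\rangle_{J_+-J}.$$

Eliminating $\|v_+\|^2_{J_+}$ from (8) proves the identity in (b).

The first term of $\rho$ is at most $4G\|a\|^2$ in absolute value. For the second, let $A=B_+-2B+B_-$, which is a block of $aM$. The corresponding block of $J_+-J$ is

$$\operatorname{sym}\big(R^\top A+a^\top B_++v^\top(B_+-B_-)\big).$$

By $\|v\|_2\le2$, (5) and (a), its product with $v$ has norm at most $2\|A\|+6G\|a\|$. Summing over blocks with the Cauchy–Schwarz inequality gives $|\rho|\le(4L+16G)\|a\|^2$.

**Proof of (c).** The first claim follows from (4) and

$$g_+-g=P_{x_+}(v_+M)+(P_{x_+}-P_x)(xM).$$

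For the second, split $g$ into a linear part and the blocks $-\frac12RB^\top R$. The linear part contributes at most $L(\|a_k\|+\|a_{k-1}\|)$ to $\|Z_k\|$.

On one block, let $\bar R,\bar B$ be the affine sequences that agree with $R,B$ at times $k-1$ and $k$. The third difference of $\bar R\bar B^\top\bar R$ is $6v_k(B_k-B_{k-1})^\top v_k$. By (5) and (a), its norm is at most $12G(\|a_k\|+\|a_{k-1}\|)$.

At time $k+1$, we have $\|\bar R\|_2\le3$ and

$$RB^\top R-\bar R\bar B^\top\bar R=a_kB^\top R+\bar RB^\top a_k+\bar RA_k^\top\bar R.$$

This has norm at most $4G\|a_k\|+9\|A_k\|$. The same holds at time $k-2$ with $a_{k-1}$ and $A_{k-1}$. Combining the blocks gives

$$\|Z_k\|\le\big(\tfrac{11}2L+8G\big)(\|a_k\|+\|a_{k-1}\|).\qquad∎$$

### A.2 Proof of Theorem 2

Put

$$\epsilon=\Lambda/\alpha\le\tfrac1{200},\quad u_k=v_{k+1}-\beta_kv_k,\quad D_k=\|u_k\|^2+(1-\beta_k)\|v_k\|^2,\quad\gamma_k=\|g_k\|/\alpha.$$

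Note that $u_k=x_{k+1}-y_k$. Since $a_k=u_k-(1-\beta_k)v_k$, we have $\|a_k\|^2\le2D_k$. Optimality in (1) gives

$$g_{k+1}=-P_{x_{k+1}}(u_kK).\tag{9}$$

As $\|K-\alpha I\|_2\le\epsilon\alpha$, it follows that

$$\gamma_{k+1}\le(1+\epsilon)\|u_k\|,\qquad\alpha^{-1}\langle g_{k+1},u_k\rangle\le-\gamma_{k+1}^2+\epsilon(1+\epsilon)\|u_k\|^2.\tag{10}$$

**Step 1: the normal component.** Let $v^\perp=v_{k+1}-P_{x_{k+1}}v_{k+1}$. We claim that

$$\langle u_kK,v^\perp\rangle\le2\Lambda D_k.\tag{11}$$

By (6), the nonzero blocks of $v^\perp$ are $\frac12R_+v_+^\top v_+$. Theorem 1(a) gives $\|v^\perp\|\le\|a_k\|$, so $K-\alpha I$ contributes at most $\sqrt2\Lambda D_k$ to (11).

For the contribution of $\alpha I$, fix a block and write $Y=R+\beta v$. By (6),

$$\operatorname{sym}(R^\top Y)\succeq I,\qquad Y^\top Y=I+(\beta+\beta^2)v^\top v\succeq I+2\beta^2v^\top v.$$

In (2), the matrix multiplying $Y$ lies between $\alpha I$ and $(\alpha+L)I$. Also $\|Y\|_2\le3$ and $\|\Gamma_i^\nu\|\le L\le\Gamma_i^\tau$, and $y_k$ has gradient bound $3G$. Thus $\|\theta-\alpha Y\|_2\le6\Lambda$.

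Consequently $\operatorname{sym}(R^\top\theta)\succ0$, so $\det\theta>0$. Therefore $R_+$ is the polar factor of $\theta$, and $R_+^\top\theta$ is symmetric positive definite. Write $R_+^\top Y=\Sigma+W$ with $\Sigma$ symmetric and $W$ skew. Then $\|W\|_2\le6\epsilon$ and $\Sigma\succeq-6\epsilon I$.

Let $\xi$ run over an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma$, and put $\omega=\|W\xi\|$. Since $\xi\perp W\xi$,

$$\sigma^2+\omega^2=\|Y\xi\|^2\ge1+2\beta^2\|v\xi\|^2.$$

Together with $\sigma\ge-6\epsilon$ and $\omega\le6\epsilon$, this forces $\sigma>0$. If $\sigma<1$, it also gives

$$1-\sigma\le\omega^2,\qquad\beta^2\|v\xi\|^2\le\tfrac12\omega^2,\qquad\|u\xi\|^2=(1-\sigma)^2+\omega^2\le2\omega^2,$$

and so $\|v_+\xi\|^2\le\frac92\omega^2$. The skew part of $R_+^\top u$ is $-W$, so $\|W\|\le\|u\|$. Hence

$$\big\langle u,\tfrac12R_+v_+^\top v_+\big\rangle=\tfrac12\sum_\xi(1-\sigma)\|v_+\xi\|^2\le\tfrac94\sum_\xi\omega^4\le81\epsilon^2\|u\|^2.$$

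Summing over blocks proves (11), because $\sqrt2+81\epsilon<2$.

**Step 2: one step of the energy.** Define

$$E_k=f(x_k)+\tfrac1{12}Q_k+\tfrac12\|v_k\|_K^2+\tfrac12\langle g_k,v_k\rangle,\qquad h_k=\tfrac1{12}(g_{k+1}+6g_k-g_{k-1}).$$

By (9) and (11),

$$\tfrac12\big(\|v_{k+1}\|_K^2-\beta_k^2\|v_k\|_K^2+\|u_k\|_K^2\big)=\langle u_kK,v_{k+1}\rangle\le-\langle g_{k+1},v_{k+1}\rangle+2\Lambda D_k.$$

Add Theorem 1(b), and use $|\rho_k|/12\le\frac83\Lambda D_k$ and $1-\beta_k^2\ge1-\beta_k$. The result is

$$E_{k+1}-E_k\le\langle h_k,a_k\rangle-\big(\tfrac\alpha2-5\Lambda\big)D_k.\tag{12}$$

**Step 3: the cross terms.** Expanding the third differences shows that

$$h_k=h_k'-\tfrac1{16}(3Z_k+Z_{k-1}),\qquad h_k'=\tfrac1{48}(13g_{k+1}+14g_{k-1}-3g_{k-3}).$$

Let $\mathcal D=\sum_{k=0}^{N-1}D_k$, and recall that $a_k=0$ for $k<0$. By Theorem 1(c),

$$\sum_{k=1}^{N-1}|\langle h_k-h'_k,a_k\rangle|\le\frac\Lambda2\sum_{k=1}^{N-1}\|a_k\|\big(3\|a_k\|+4\|a_{k-1}\|+\|a_{k-2}\|\big)\le8\Lambda\mathcal D.$$

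By (10) and the arithmetic-geometric mean inequality,

$$\begin{aligned}\alpha^{-1}\langle g_{k+1},a_k\rangle&\le-\tfrac12\gamma_{k+1}^2+\tfrac12(1-\beta_k)\|v_k\|^2+\epsilon(1+\epsilon)\|u_k\|^2,\\ \alpha^{-1}|\langle g_j,a_k\rangle|&\le\gamma_j^2+\tfrac12D_k.\end{aligned}$$

It follows that

$$\alpha^{-1}\langle h_k',a_k\rangle\le\tfrac25D_k+\tfrac1{48}\big(14\gamma_{k-1}^2+3\gamma_{k-3}^2-17\gamma_{k+1}^2\big).\tag{13}$$

Indeed, after the last bracket is separated, the coefficient of $(1-\beta_k)\|v_k\|^2$ is $\frac{30}{96}$. The coefficient of $\|u_k\|^2$ is at most

$$\tfrac{21}{96}(1+\epsilon)^2+\tfrac{13}{48}\epsilon(1+\epsilon)+\tfrac{17}{96}<\tfrac25.$$

Over $1\le k<N$, the last term of (13) sums to at most $\frac1{48}(23\gamma_0^2+17\gamma_1^2-17\gamma_N^2)$.

The first step pays for the initial terms. We have $a_0=v_1=u_0$, $h_0=\frac12g_1-\frac5{12}(g_1-g_0)$ and $\|g_1-g_0\|\le\Lambda\|u_0\|$. Hence

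$$\alpha^{-1}\langle h_0,a_0\rangle\le-\tfrac12\gamma_1^2+\epsilon D_0,\qquad\tfrac{23}{48}\gamma_0^2\le\tfrac{23}{48}\gamma_1^2+\epsilon D_0.$$

Since $\frac13\gamma_1^2+2\epsilon D_0\le\frac25D_0$, we conclude that

$$\sum_{k=0}^{N-1}\langle h_k,a_k\rangle\le\Big(\frac{2\alpha}5+8\Lambda\Big)\mathcal D-\frac{17}{48\alpha}\|g_N\|^2.\tag{14}$$

**Step 4: the endpoints.** We have $E_0=f(x_0)$. The bounds

$$\tfrac12|\langle g_N,v_N\rangle|\le\tfrac1{3\alpha}\|g_N\|^2+\tfrac{3\alpha}{16}\|v_N\|^2,\qquad\tfrac1{12}|Q_N|\le\tfrac\alpha{800}\|v_N\|^2$$

give $E_N\ge f(x_N)+\frac14\|v_N\|_K^2-\frac1{3\alpha}\|g_N\|^2$. Sum (12) and apply (14). The theorem follows from $\frac{17}{48}\ge\frac13$ and $\frac\alpha{10}-13\Lambda\ge\frac\alpha{30}$. ∎

### A.3 Proof of Theorem 3

We first show that $G_0$ is a gradient bound for all iterates. In the starred version, $\max_i\sum_j\|[M]_{ji}\|_2$ is a gradient bound on all of $\mathcal M$. It remains to treat $G_0=2\sqrt{Lf(x_0)}$.

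Since $\|xM\|^2\le2Lf(x)$, it suffices to prove $f(x_k)\le2f(x_0)$ for all $k$. If this holds for $k\le N$, then Theorem 2 applies up to time $N$. Comparing $x_{N+1}$ with $x_N$ in (1) gives

$$f(x_{N+1})\le f(x_N)+\tfrac12\|v_N\|_K^2\le2f(x_0).$$

By induction, Theorem 2 holds for every $N$. In particular, $f(x_N)\le f(x_0)$ and $\sum_kD_k<\infty$. By (10),

$$\sum_{k=1}^N\|g_k\|^2\le30(1+\epsilon)^2\alpha\,\big(f(x_0)-f(x_N)\big).\tag{15}$$

**Proof of (b).** Since $a_k\to0$, Theorem 1(a) shows that the rotation blocks of $v_k$ tend to zero. This settles the starred version, whose translations are linear in the rotations.

In the unstarred version, let $e$ be the indicator vector of the translation columns. Then $Me=0$, and optimality in the translations gives $u_kKe=0$. As $v_0=0$, it follows that $v_kKe=0$ for all $k$.

The translation columns of $v_kM$ equal those of $g_k-g_{k-1}$, so they tend to zero. The translation block of $M$ is the Laplacian of a connected graph. Thus $v_k=c_ke^\top+o(1)$ for some $c_k\in\mathbb R^d$. Since $e^\top Ke>0$, we get $c_k\to0$.

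**Proof of (a) and (c).** By (12), $E_{k+1}-E_k\le|\langle h_k,a_k\rangle|$, and the right-hand side is summable. Also $E_k-f(x_k)\to0$ and $f\ge0$. Hence $E_k$ and $f(x_k)$ converge. Letting $N\to\infty$ in (15) gives (c). The consequences for the four methods follow from Section 4.

**The case $N_0=1$, $\delta>0$ and $\alpha\ge0$.** The nonnegative numbers $\phi^{(k)}-F(X^{(k+1)})=(\phi^{(k)}-\phi^{(k+1)})/\eta$ are summable. They dominate $\delta\|v_{k+1}\|^2$ at accepted steps and $\frac12\|u_k\|_K^2$ at restarted steps.

At an accepted step, either $\beta_k=0$ or the previous step was also accepted. Thus $\sum_k\|u_k\|_K^2<\infty$. Finally, (9) gives $\|g_{k+1}\|^2\le\|K\|_2\|u_k\|_K^2$. ∎

### A.4 Proof of Theorem 4

Put $\nu^2=30\ell\Delta/(\alpha N)$. Theorem 2 gives $\mathbb E\|v_{j+l}\|^2\le\nu^2$ for $0\le l\le\ell$. Hence $s=\sum_{l=0}^\ell\|v_{j+l}\|$ satisfies $\mathbb Es^2\le4\ell^2\nu^2$.

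Let $\bar x,\bar g,\bar u$ be the averages of $x_k,g_k,u_{k-1}$ over $j<k\le j+\ell$. In this window, $\|x_k-\bar x\|\le s$ and $\|u_{k-1}\|\le s$. Since $u_{k-1}=v_k-v_{k-1}+v_{k-1}/\ell$, (9) and (4) give

$$\|\bar g\|\le2\alpha(\|\bar u\|+s^2)\le2\alpha\Big(\frac{\|v_j\|+\|v_{j+\ell}\|}{\ell}+\frac s{\ell^2}+s^2\Big).$$

Consider the polynomial map $g(x)=P_x(xM)$. On the convex hull of the iterates, its second derivative along a unit direction has norm at most $G_0+2L$. Taylor's formula therefore gives $\|g(\bar x)-\bar g\|\le\Lambda s^2$, where $\Lambda=L+G_0$.

Let $\bar R$ be the $i$-th rotation block of $\bar x$, and let $r_i^2$ be the average of $\|R_{k,i}-\bar R\|^2$. The matrix $I-\bar R^\top\bar R$ is the average of $(R_{k,i}-\bar R)^\top(R_{k,i}-\bar R)$.

- If $r_i<1$, then $\det\bar R>0$, and the polar factor of $\bar R$ lies within $\|I-\bar R^\top\bar R\|\le r_i^2$ of $\bar R$.
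- If $r_i\ge1$, then some $R_{k,i}$ lies within $r_i\le r_i^2$ of $\bar R$.

Thus $\|\hat x-\bar x\|\le\sum_ir_i^2\le s^2$, and (4) gives $\|g(\hat x)-g(\bar x)\|\le\Lambda s^2$. Altogether,

$$\mathbb E\|g(\hat x)\|=O\big(\alpha(\nu/\ell+\ell^2\nu^2)\big).$$

The choice of $\ell$ completes the proof. ∎

### A.5 Proof of Theorem 5

Identify translations with complex numbers and rotations with unit complex numbers $z_j$. The starred forms $M$, $\Gamma$ and $K$ become Hermitian forms in $z$, with $\Gamma$ diagonal. Step (1) sets $z_j$ to the phase of the *field* $(Ky)_j$ whenever this field is nonzero.

A rotation measurement $\tilde z$ on $(i,j)$ adds $2\kappa_{ij}|\tilde zz_i+z_j|^2$ to $K$. If a pose takes only the values $\pm1$, then $y_j$ has the sign of $z_j$ and $1\le|y_j|\le3$.

We build a ring that carries a wave of sign changes, a timer that launches the wave, and two probes whose gradients do not vanish. In Steps 1 and 2, we take $\alpha=0$ and set unspecified weights to zero. Both $M$ and $\Gamma$ are minima over $t$ of positive semidefinite forms. Adding a sufficiently small positive semidefinite term therefore changes them arbitrarily little, as one sees by substituting the old minimizer.

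**Step 1: the ring.** Fix $m\ge9$. Let $(c_1,\dots,c_7)=(1,2,3,4,3,2,1)$, let all other $c_j$ be zero, and put $\sigma_j=c_j-c_{j-1}$. Note that $\sum_jc_j^2=44$.

Put $r_0=0$ and $r_j=(-1)^j/c_j$ for $1\le j\le7$. Take poses $1,\dots,m$ and two hubs, called even and odd, with the following edges.

- For $j\le7$, the edge $(j,j+1)$ has $\tau=c_j^2$ and $\tilde t=r_j-r_{j-1}$.
- For $j\le8$, an edge from $j$ to the hub of its parity has $\tilde t=-r_{j-1}$ and a large weight $\tau$.

As the large weight tends to infinity, $t_j-r_{j-1}z_j$ is constrained to equal its hub's translation in the minimum defining $M$. It is constrained to vanish in the minimum defining $\Gamma$. The limiting forms are therefore

$$\|z\|_M^2=\min_{h\in\mathbb C}\sum_{j=1}^7|c_jh+z_j-z_{j+1}|^2=\sum_{j=1}^7|z_j-z_{j+1}|^2-\frac1{44}\Big|\sum_j\sigma_jz_j\Big|^2$$

and $\|z\|_\Gamma^2=2\sum_{j=1}^7(|z_j|^2+|z_{j+1}|^2)$.

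Now add rotation measurements $1$ on the edges $(j,j+1)$ and $-1$ on $(m,1)$. For any weights $w_j\ge1$, we can thus make $K$ arbitrarily close to the form

$$\sum_{j=1}^mw_j|z_j+z_{j+1}|^2+\frac1{44}\Big|\sum_j\sigma_jz_j\Big|^2,\qquad z_{m+1}=-z_1.\tag{16}$$

The numbers $b_j=\sigma_j(2c_{j-1}-c_{j-2})$ are $0,2,3,4,-5,-2,-1,0,\dots,0$, and their sum is $1$. Choose

$$w_0=2,\qquad w_j=w_{j-1}+(b_j-1/m)/44.$$

Then $w_m=w_0$, and every $w_j$ exceeds $1.9$.

Suppose that poses $1,\dots,j-1$ equal $-1$, the other ring poses equal $1$, and pose $j-1$ has just changed sign. Here $z_0$ means $-z_m$. For $\beta=1$, the field of (16) at pose $j$ is

$$2w_j-2w_{j-1}-\frac{b_j}{22}=-\frac1{22m}<0.$$

At every other ring pose, the first sum in (16) gives a field that has the current sign of that pose and magnitude greater than $7$. The second term contributes at most $24/44$. Hence pose $j$, and no other, changes sign next.

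By the symmetry $z\mapsto-z$, this wave repeats with period $2m$. All the inequalities are strict, so the wave persists for coefficients $\beta_k$ close to $1$ and under small real perturbations of the fields. The resting state $z\equiv1$ also has strictly positive fields.

**Step 2: the timer.** To *attach a controller* of strength $b$ to a pose $j$, add new poses $i$ and $o$. Add the edges $(i,j)$, $(j,o)$ and $(o,i)$, with a common small weight $\tau$ and translation measurements $3b/\tau$, $-1$ and $0$.

Minimizing over the new translations adds exactly $\frac\tau3|3bz_i/\tau-z_j|^2$ to $M$. Hence $K_{ij}=b$ and $K_{ii}=6b^2/\tau$, while the old entries of $K$ change by $O(\tau)$. For small $\tau$, a controller that has no controller of its own keeps its sign.

Fix a large $T$ with $T+2$ divisible by $2m$. Attach two controllers $q$ and $q_1$ of strength $4$ to pose $1$. Successively attach $q_{l+1}$ to $q_l$ for $l=1,\dots,T$, each time with strength exceeding four times the previous absolute row sum of $K$ at $q_l$. Then $q_l$ copies the sign of $q_{l+1}$ with a delay of one step.

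Start from rest with $z_{q_{T+1}}=-1$ and all other rotations equal to $1$. Pose $q_1$ changes sign at time $T$. The combined field of $q$ and $q_1$ on pose $1$ is $8$ for $k<T$, is $-8\beta_T$ for $k=T$, and is zero afterwards.

Since $2w_1<4$ and $\beta_T$ is close to $1$, pose $1$ changes sign at time $T+1$. The wave then runs forever, and pose $1$ changes sign at the times $T+1+lm$.

In the first step, the cost of the last triangle falls by twice its strength, and it then stays constant. Choose this strength so large that $f(x_k)\le f(x_0)-2$ for every $k\ge1$.

**Step 3: the probes.** Fix a small $\mu>0$, and add poses $p$ and $p'$ with the following edges.

- The edges $(q,p)$ and $(q,p')$ have $\tilde z=1$ and $\kappa=\alpha$.
- The edges $(1,p)$ and $(1,p')$ have $\tilde z=\mathrm i$ and $\tilde z=-\mathrm i$, respectively, and $\kappa=\mu\alpha$.

Give $\tilde t=0$ and a sufficiently small $\tau>0$ to every edge that still lacks a translation weight. Then take $\alpha>0$ sufficiently small.

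Start $z_p$ at the phase of $1+\mathrm i\mu$, and $z_{p'}$ at its conjugate. By induction, the probes remain conjugate, and together they exert only real fields of size $O(\alpha)$ on the other poses. The sign pattern above is therefore unchanged, and

$$f(x_k)\le f(x_0)-1\qquad(k\ge1).\tag{17}$$

The hubs and the auxiliary poses $o$ have field $2\alpha y_j$, so their rotations remain fixed.

The rotation of a probe occurs in no translation residual. The field at $p$ is thus exactly

$$2\alpha\big((2+\mu)y_p+1+\mathrm i\mu y_1\big).\tag{18}$$

In particular, $p$ rests until pose $1$ first changes sign. Write $z_p=\exp(\mathrm i\mu\psi)$ and $e=\psi-z_1\arctan(\mu)/\mu$. Up to a constant, the rotation cost of the two probes is

$$-4\alpha\sqrt{1+\mu^2}\,\cos(\mu e).\tag{19}$$

The recursion for $\psi$ given by (18) does not involve $\alpha$. It extends analytically to $\mu=0$, where it reads

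$$\psi_{k+1}=\tfrac23\big((1+\beta_k)\psi_k-\beta_k\psi_{k-1}\big)+\tfrac13y_{1,k}.$$

At $\beta_k=1$, its linear part has spectral radius $\sqrt{2/3}$. Hence, for small $\mu$ and for $\beta_k$ near $1$, every step maps a fixed large ball of states $(\psi_k,\psi_{k-1})$ into itself, and is a uniform contraction in a suitable norm. For constant $\beta$, there is consequently a unique $2m$-periodic solution in this ball, and it is smooth in $(\beta,\mu)$. Let $H(\beta)$ be its value of $|e|$ one step after pose $1$ changes to $-1$.

For $\mu=0$, the error obeys

$$e_{k+1}=\tfrac23\big((1+\beta)e_k-\beta e_{k-1}\big)+y_{1,k}-z_{1,k+1}.$$

An isolated change from $1$ to $-1$ at time $0$ gives $e_0=2$ and $e_1=(4-2\beta)/3$. The effect of earlier sign changes, and its derivative in $\beta$, tend to zero as $m\to\infty$.

We may therefore choose first $m$ large and then $\mu$ small so that

$$H(1)>0,\qquad H'(1)<0,\qquad\mu H(1)<1.$$

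These two choices depend only on (18), and they are made before $T$ and the remaining weights are chosen.

**Step 4: the restart tests.** Nesterov's coefficients satisfy $\beta_k\to1$ and $\beta_{k+1}-\beta_k\asymp k^{-2}$. Let $\zeta_k$ be the distance from the probe's state to the periodic solution for the constant value $\beta_k$. For large $k$, the contraction gives $\zeta_{k+1}\le\lambda\zeta_k+O(k^{-2})$ with $\lambda<1$. Thus $\zeta_k=O(k^{-2})$.

Let $N_0$ be a large multiple of $2m$. At the times $jN_0$ with $j\ge1$, all rotations except those of the probes have the same values, and so do all translations. By the choice of $T$,

$$|e_{jN_0}|=H(\beta_{jN_0})+O\big((jN_0)^{-2}\big).$$

Let $X^{(j)}$ be the poses at time $jN_0$. By (19) and $H'(1)<0$, there are constants $c,C>0$, independent of $j\ge1$ and of the large $N_0$, such that

$$F(X^{(j)})-F(X^{(j+1)})\ge\frac c{j^2N_0}-\frac C{j^2N_0^2},\qquad\|X^{(j+1)}-X^{(j)}\|^2\le\frac C{j^4N_0^2}.$$

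The starred iterates lie in a fixed compact set. By (17), we can therefore fix $\delta>0$, independently of $N_0$, so that the first test (3) passes. For sufficiently large $N_0$, the last display and $\phi^{(j)}\ge F(X^{(j)})$ show that all later tests pass. This proves (a).

Finally, $|e_{jN_0}|\to H(1)$, where the derivative of (19) is nonzero. This proves (b). ∎
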